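\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Ek}{\mathbb E_k}
\newcommand{\Et}{\mathbb E_{t-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B_\tau}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\piGLHF}{\pi_{\mathrm{GLHF}}}
\newcommand{\ghat}{\widehat g}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Expl}{\operatorname{Expl}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Groupwise Distortion Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

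\begin{document}
\maketitle

\begin{abstract}
An alignment method that learns from pairwise comparisons may serve a population well and still serve some of its subgroups badly. Brodkey, Tamez, and Roth address this with GLHF, an algorithm that uses one comparison per user and returns a policy that no fixed feasible lottery beats by much on any of $K$ overlapping groups. We give a short, self-contained proof of their theorem for the same algorithm and under the same assumptions. The original proof combines a regret bound with two separate martingale tail bounds. We write the regret bound with a linear second-moment penalty and move that penalty into the exponent, after which one use of Markov's inequality per group finishes the proof. The leading constant improves from $8$ to $6$, and the lower-order term disappears. We also give a different learner with the same guarantee, whose analysis needs only a nonincreasing potential and no learning-rate schedule.
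\end{abstract}

\section{Introduction}
\label{sec:introduction}

Methods that align language models with human feedback observe which of two responses a user prefers, but not by how much. When users disagree, such data can hide which response has the highest average utility. \citet{golz2025} measure the resulting loss by \emph{distortion}. They prove that, under individual Bradley--Terry comparisons, Nash learning from human feedback \citep{munos2024} attains the least possible worst-case distortion for the population as a whole.

Brodkey, Tamez, and Roth (BTR) \citep{btr2026} obtain the same distortion on every member of a family of overlapping groups. Their algorithm is called Groupwise Learning from Human Feedback (GLHF). All of its welfare guarantees follow in a few lines from one main theorem, which bounds the pairwise advantage of any fixed lottery over the learned policy within each group. The proof of that theorem occupies Section~5 and Appendices~B--E of their paper. It bounds regret by the square root of a random second moment, proves a Chernoff-type bound for that moment, proves a Bernstein-type bound for the sampling error, and merges the three estimates. We show that neither tail bound is needed.

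\subsection{Our result and approach}

There are $m$ responses, $K$ groups with masses $p_k$, and $T$ users. Lotteries must lie in a Kullback--Leibler (KL) ball of radius $\tau$.

\paragraph{The same theorem with a smaller error.}
We prove that, with probability at least $1-\delta$, the output of GLHF has exploitability at most $6\sqrt{RH/(Tp_k)}$ on every group $k$. Here $R$ is $m-1$ or $\binom m2$, depending on how pairs are sampled, and $H=O(1+\tau+\log(K/\delta)+\log\log(eT))$. BTR's bound is $8\sqrt{RH/(Tp_k)}+8RH/(Tp_k)$, with the same $R$ and $H$. Section~\ref{sec:analysis} contains the entire proof and invokes no regret or concentration theorem.

\paragraph{What becomes simpler.}
The argument is built around one quantity, the \emph{penalized score}
\[
\xi_t(a)=\lambda y_t(a)-\lambda^2v_t .
\]
Here $y_t(a)$ is the score a group records for response $a$, $v_t$ is a second moment of those scores, and $\lambda$ is a constant used only in the analysis. On every run, GLHF keeps the total penalized score of each feasible lottery below a deterministic constant. The inequality $e^z\le1+z+z^2$, applied to $-\xi_t(a)$, shows that a lottery with a large true advantage would exceed that constant with high probability. We therefore never bound $\sum_tv_t$, center a martingale, or distinguish the two regimes of Bernstein's inequality.

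Two other steps also shrink. First absolute moments replace second moments in the analysis of the score, so the sampling probabilities cancel and the two protocols need no separate calculations. A first-order optimality condition replaces the explicit solution of the KL projection, and the same lemma supplies the change of measure.

\paragraph{A learner with one potential.}
Part of the remaining proof exists only to follow GLHF's two adaptive learning rates. Section~\ref{sec:variant} removes that part too, by changing the algorithm at the cost of a factor $O(\log T)$ in time and memory. The proof for GLHF does not use that section.

\paragraph{Connections to prior work.}
The model, algorithm, score, and theorem are BTR's, and theirs is the only earlier proof we know. We keep their weight cancellation and their scaled log-weights, which reflect the form of the updates, and their device of averaging exponentials under the reference lottery. Placing an observed second-order term in an exponential supermartingale is an idea familiar from \citet{wintenberger2017}. Section~\ref{sec:related} gives the sources of the other ingredients.

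\section{Preliminaries}
\label{sec:model}

We use BTR's model. There are $m\ge2$ alternatives. A random user has an observed context $X$ and a hidden utility vector $U\in[0,1]^m$, with an arbitrary joint law. Logarithms are natural. Exponentials, logarithms, products, and ratios of vectors are taken coordinatewise.

\paragraph{Groups and feasible policies.}
A \emph{lottery} is a probability vector on the alternatives, and a \emph{policy} maps contexts to lotteries. The groups are given by indicators $G_1,\ldots,G_K$, and each context lies in at least one group. The masses $p_k:=\Pr(G_k(X)=1)$ are positive and unknown to the learner. A policy is \emph{group-conditioned} if it is a function of the memberships alone. Given a full-support lottery $\piref$ and a radius $\tau>0$, the feasible lotteries form the compact convex set
\[
\B:=\{q:\KL(q\|\piref)\le\tau\},
\qquad
\KL(q\|p):=\sum_aq(a)\log\frac{q(a)}{p(a)} .
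\]
A policy is \emph{feasible} if all its values lie in $\B$. GLHF first caps $\tau$ at $\log(1/\min_a\piref(a))$. This preserves $\B$ and can only lower the bound we prove, so we take $\tau$ to be the capped value.

\paragraph{Margins and exploitability.}
A user shown two distinct alternatives picks one, according to a fixed law that may depend on $(X,U)$ in any way. Let $M_{ab}(x)$ be the probability, given $X=x$, that $a$ beats $b$, minus the probability that $b$ beats $a$. Put $M_{aa}(x)=0$. We write $\Ek$ for expectation over a fresh user from group $k$, holding any learned policy fixed. The \emph{exploitability} of $\pi$ on group $k$ is
\[
\Expl_k(\pi):=\sup_{q\in\B}\Ek[q^\top M(X)\pi(X)] .
\]
It never exceeds $1$, because $|M_{ab}(x)|\le1$.

\paragraph{Sampling protocols.}
In each of $T\ge2$ rounds, the learner fixes a policy $\pihat_t$ from the history, sees the context $X_t$ of a new independent user, and queries one pair. Given the history and $X_t$, the pair is independent of the user's utilities. With $\pi=\pihat_t(X_t)$, the probability $\rho_t(a,b)$ of querying $\{a,b\}$ is given by
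\begin{equation}
\begin{aligned}
\text{passive sampling:}&\quad \rho_t(a,b)=1/R, & R&:=\tbinom m2,\\
\text{active sampling:}&\quad \rho_t(a,b)=(\pi(a)+\pi(b))/R, & R&:=m-1 .
\end{aligned}
\label{eq:protocols}
\end{equation}
The user then answers according to the comparison law. We write $\Et$ for expectation given the history before round $t$.

\section{Simultaneous comparison and welfare guarantees}
\label{sec:results}

The following statement implies the main theorem of \citet[Theorem~4]{btr2026}. The algorithm is described in Section~\ref{sec:algorithm}; it is given neither $\delta$ nor the masses.

\begin{theorem}[Comparison guarantee for GLHF]
\label{thm:main}
For $\delta\in(0,1)$, set
\[
\Lambda_T:=\max\Bigl\{1,\log\bigl[K\bigl(1+\tfrac12\log(T+1)\bigr)\bigr]\Bigr\},
\qquad
H:=\tau+\Lambda_T+\log\frac{2K}\delta .
\]
Under either protocol, GLHF always returns a feasible group-conditioned policy $\piGLHF$. With probability at least $1-\delta$,
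\[
\Expl_k(\piGLHF)\le6\sqrt{\frac{RH}{Tp_k}}
\qquad\text{for all }k=1,\ldots,K .
\]
\end{theorem}

\paragraph{From comparisons to welfare.}
For completeness we recall BTR's deduction of the distortion bound, which rests on a linearization due to \citet{golz2025}. Let $W_k(\pi):=\Ek[\pi(X)^\top U]$ and $W_k^\star:=\max_{q\in\B}W_k(q)$.

\begin{proposition}[Welfare guarantee]
\label{prop:welfare}
Suppose that, given $(X,U)$, alternative $a$ beats $b$ with probability $1/(1+e^{-\beta(U(a)-U(b))})$, where $\beta>0$. If $\Expl_k(\pi)\le\varepsilon$, then
\[
W_k(\pi)\ge\tfrac2\beta\bigl(\tanh(\beta/2)\,W_k^\star-\varepsilon\bigr).
\]
\end{proposition}

\begin{proof}
A user's margin for $a$ over $b$ is $\phi(U(a)-U(b))$, where $\phi(d)=\tanh(\beta d/2)$. As $\phi$ is odd and concave on $[0,1]$, we have $\phi(d)\le\beta d/2$ on $[0,1]$ and $\phi(d)\le\phi(1)d$ on $[-1,0]$. Hence $\phi(u-u')\le\beta u/2-\phi(1)u'$ for $u,u'\in[0,1]$. If $q$ attains $W_k^\star$, antisymmetry of $M$ gives
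$-\varepsilon\le\Ek[\pi(X)^\top M(X)q]\le\frac\beta2W_k(\pi)-\phi(1)W_k^\star$.
\end{proof}

When $W_k^\star>0$, the resulting bound on the distortion $W_k^\star/W_k(\piGLHF)$ tends to $\frac\beta2\coth\frac\beta2$ as $T\to\infty$. This is the optimal population factor of \citet{golz2025}.

\section{The GLHF algorithm}
\label{sec:algorithm}

Each group $k$ holds a weight $w_{t,k}$, a lottery $\pi_{t,k}$, and two learning rates $\alpha_{t,k}$ and $\eta_{t,k}$. Initially $w_{1,k}=1$ and $\pi_{1,k}=\piref$.

\paragraph{Policy and scores.}
The policy for round $t$ and the final output are
\begin{equation}
\pihat_t(x):=\frac{\sum_kG_k(x)\alpha_{t,k}w_{t,k}\pi_{t,k}}{\sum_kG_k(x)\alpha_{t,k}w_{t,k}},
\qquad
\piGLHF(x):=\frac1T\sum_{t=1}^T\pihat_t(x).
\label{eq:policy}
\end{equation}
Let $A$ be the winner and $B$ the loser in round $t$, let $\pi=\pihat_t(X_t)$, and let $\mathbf e_a$ denote a coordinate vector. The round's score and the score recorded by group $k$ are
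\begin{equation}
\ghat_t:=\frac{\pi(B)\mathbf e_A-\pi(A)\mathbf e_B}{R\rho_t(A,B)},
\qquad
y_{t,k}:=G_k(X_t)\,\ghat_t .
\label{eq:score}
\end{equation}
Write $r_{t,k}$, $c_{t,k}$, and $v_{t,k}=r_{t,k}^2+c_{t,k}$ for the mean, variance, and second moment of $y_{t,k}(a)$ when $a\sim\pi_{t,k}$.

\paragraph{Rates and updates.}
The learning rates are
\begin{equation}
\alpha_{t,k}:=\min\Biggl\{\frac12,\sqrt{\frac{\Lambda_T}{2(1+\sum_{s<t}r_{s,k}^2)}}\Biggr\},
\qquad
\eta_{t,k}:=\min\Biggl\{1,\sqrt{\frac{\tau}{2(\frac14+\sum_{s<t}c_{s,k})}}\Biggr\}.
\label{eq:rates}
\end{equation}
For $f\in\R^m$, let $z_f$ be the lottery proportional to $\piref e^f$, and let $P(f):=\argmin_{q\in\B}\KL(q\|z_f)$ be its KL projection. With $h_{t,k}:=\log(\pi_{t,k}/\piref)$, the updates are
\begin{equation}
w_{t+1,k}:=\bigl[w_{t,k}(1+\alpha_{t,k}r_{t,k})\bigr]^{\alpha_{t+1,k}/\alpha_{t,k}},
\qquad
\pi_{t+1,k}:=P\Bigl(\frac{\eta_{t+1,k}}{\eta_{t,k}}\bigl(h_{t,k}+\eta_{t,k}y_{t,k}\bigr)\Bigr).
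\label{eq:updates}
\end{equation}

This is exactly BTR's Algorithm~1, with two changes of notation. Our weights are $K$ times theirs, a factor that cancels in \eqref{eq:policy}. We also apply \eqref{eq:updates} to groups that do not contain the user; there $y_{t,k}=0$ and nothing moves.

\section{Why the theorem holds}
\label{sec:analysis}

We record three elementary facts, use them to bound the penalized score on every run, and then pass to the population. Throughout we use
\begin{equation}
e^z\le1+z+z^2\quad(|z|\le1),
\qquad
\log(1+z)\ge z-z^2\quad(|z|\le\tfrac12).
\label{eq:calculus}
\end{equation}

\subsection{Scores, projections, and rates}

\begin{lemma}[Scores]
\label{lem:score}
If $\pihat_t$ takes full-support values, then $\pihat_t(X_t)^\top\ghat_t=0$ and $\|\ghat_t\|_1\le1$. Moreover, for all $k$ and $a$,
\[
\Et[y_{t,k}]=\frac{p_k}R\,\Ek[M(X)\pihat_t(X)],
\qquad
\Et|y_{t,k}(a)|\le\frac{p_k}R .
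\]
\end{lemma}

\begin{proof}
Let $\pi=\pihat_t(X_t)$. The first two claims follow from \eqref{eq:score}, since both protocols have $R\rho_t(a,b)\ge\pi(a)+\pi(b)$. Now condition on the history and $X_t$. The coordinate $\ghat_t(a)$ vanishes unless some pair $\{a,b\}$ is queried. That pair has probability $\rho_t(a,b)$ and gives $\ghat_t(a)=\pm\pi(b)/(R\rho_t(a,b))$, with a sign of mean $M_{ab}(X_t)$. So $\ghat_t(a)$ has mean $\sum_bM_{ab}(X_t)\pi(b)/R$ and absolute mean $\sum_{b\ne a}\pi(b)/R\le1/R$. Multiply by $G_k(X_t)$ and average over $X_t$.
\end{proof}

\begin{lemma}[Projections]
\label{lem:entropy}
For $f\in\R^m$, let $F(f):=\max_{q\in\B}\{q^\top f-\KL(q\|\piref)\}$. The lottery $p=P(f)$ has full support, and every $q\in\B$ satisfies
\[
q^\top f-\log(\piref^\top e^f)
\;\le\;q^\top f-F(f)
\;\le\;q^\top\log(p/\piref)
\;\le\;\tau .
\]
\end{lemma}

\begin{proof}
The objective defining $F(f)$ equals $\log(\piref^\top e^f)-\KL(q\|z_f)$. This gives the first inequality and shows that $p$ is the maximizer. If $p$ had a zero coordinate, the objective would have slope $+\infty$ at $p$ in the direction of $\piref$; so $p$ has full support. First-order optimality reads $(q-p)^\top(f-\log(p/\piref))\le0$. Since $p^\top(f-\log(p/\piref))=F(f)$, this is the second inequality. Finally, $q^\top\log(p/\piref)=\KL(q\|\piref)-\KL(q\|p)\le\tau$.
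\end{proof}

By these lemmas and induction on $t$, we have $|r_{t,k}|\le1$, all weights are positive, and every $\pi_{t,k}$ is feasible with full support. Thus GLHF is well defined. By \eqref{eq:policy} and convexity of $\B$, its output is feasible and group-conditioned. Also, any two coordinates of $y_{t,k}$ differ by at most $\|y_{t,k}\|_1\le1$, so $|y_{t,k}(a)-r_{t,k}|\le1$ and $c_{t,k}\le1/4$.

The next lemma trades either schedule in \eqref{eq:rates} for a constant rate of our choice.

\begin{lemma}[Rates]
\label{lem:rates}
Let $L,\bar d>0$ and $0<\lambda\le\bar\theta$. Given $d_1,\ldots,d_T\in[0,\bar d]$, put $D_t=\sum_{s<t}d_s$ and $\theta_t=\min\{\bar\theta,\sqrt{L/(2(\bar d+D_t))}\}$. Then
\[
\frac L{\theta_{T+1}}+\sum_{t=1}^T\theta_td_t\le\frac{2L}\lambda+\lambda(\bar d+D_{T+1}).
\]
\end{lemma}

\begin{proof}
Let $S=\sqrt{2L(\bar d+D_{T+1})}$. The first term is $\max\{L/\bar\theta,S\}$. The sum is at most $S$, because $\bar d+D_t\ge D_{t+1}$ gives $\theta_td_t\le\sqrt{2L}\,(\sqrt{D_{t+1}}-\sqrt{D_t})$. Both $L/\bar\theta$ and $S$ are at most $L/\lambda+\lambda(\bar d+D_{T+1})/2$, the latter by the AM--GM inequality.
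\end{proof}

\subsection{The penalized score stays bounded}

\begin{lemma}[Pathwise bound]
\label{lem:pathwise}
On every run, for every group $k$, every $q\in\B$, and every $\lambda\in(0,\frac12]$,
\[
\sum_{t=1}^T\bigl(\lambda\,q^\top y_{t,k}-\lambda^2v_{t,k}\bigr)\le2\tau+3\Lambda_T .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:policy}, $\sum_j\alpha_{t,j}w_{t,j}r_{t,j}$ is a multiple of $\pihat_t(X_t)^\top\ghat_t=0$. For $x>0$ and $\gamma\in(0,1]$ we have $x^\gamma\le\gamma x+1-\gamma\le x+\log(1/\gamma)$. Hence round $t$ raises $\sum_jw_{t,j}$ by at most $\sum_j\log(\alpha_{t,j}/\alpha_{t+1,j})$. Since $\alpha_{1,j}/\alpha_{T+1,j}\le\sqrt{T+1}$, the final total weight is at most $K(1+\frac12\log(T+1))\le e^{\Lambda_T}$.

Now drop the index $k$ and consider
\[
\Phi_t:=\frac{\log w_t}{\alpha_t}+\frac{q^\top h_t}{\eta_t}.
\]
We have $\Phi_1=0$. The weight bound and Lemma~\ref{lem:entropy} give $\Phi_{T+1}\le\Lambda_T/\alpha_{T+1}+\tau/\eta_{T+1}$.

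In round $t$, the first term of $\Phi_t$ changes by $\log(1+\alpha_tr_t)/\alpha_t\ge r_t-\alpha_tr_t^2$. For the second term, let $\gamma=\eta_{t+1}/\eta_t\le1$ and $f=\gamma(h_t+\eta_ty_t)$. Concavity of $x^\gamma$, followed by \eqref{eq:calculus} at $z=\eta_t(y_t(a)-r_t)$, gives
\[
\log(\piref^\top e^f)\le\gamma\log(\pi_t^\top e^{\eta_ty_t})\le\gamma(\eta_tr_t+\eta_t^2c_t).
\]
By Lemma~\ref{lem:entropy}, $q^\top h_{t+1}\ge q^\top f-\gamma(\eta_tr_t+\eta_t^2c_t)$. Dividing by $\eta_{t+1}=\gamma\eta_t$ shows that the second term changes by at least $q^\top y_t-r_t-\eta_tc_t$. Therefore $\Phi_{t+1}-\Phi_t\ge q^\top y_t-\alpha_tr_t^2-\eta_tc_t$. Sum over $t$ and apply Lemma~\ref{lem:rates} to each schedule:
\[
\sum_tq^\top y_t
\le\Bigl(\frac{\Lambda_T}{\alpha_{T+1}}+\sum_t\alpha_tr_t^2\Bigr)
+\Bigl(\frac\tau{\eta_{T+1}}+\sum_t\eta_tc_t\Bigr)
\le\frac{2(\Lambda_T+\tau)}\lambda+\lambda\Bigl(\frac54+\sum_tv_t\Bigr).
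\]
Multiply by $\lambda$ and use $\frac54\lambda^2\le1\le\Lambda_T$.
\end{proof}

\subsection{From penalized scores to population margins}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a group and drop its index from $y_{t,k}$ and $v_{t,k}$. Set
\[
\kappa:=\frac{p_k}R,
\qquad
\lambda:=\sqrt{\frac H{\kappa T}},
\qquad
\mu_t:=\Ek[M(X)\pihat_t(X)],
\qquad
\xi_t(a):=\lambda y_t(a)-\lambda^2v_t .
\]
By a union bound, it suffices to show that $\Expl_k(\piGLHF)\le6\lambda$ with probability at least $1-\delta/K$. As exploitability is at most $1$, we may assume $\lambda\le1/6$.

By Lemma~\ref{lem:score}, $|y_t(a)|$ lies in $[0,1]$ and has $\Et$-mean at most $\kappa$. The same holds for $v_t\le\sum_a\pi_{t,k}(a)|y_t(a)|$, since the history determines $\pi_{t,k}$. Thus $|\xi_t(a)|\le\frac76\lambda$ and $\Et|\xi_t(a)|\le\frac76\lambda\kappa$, so $\Et[\xi_t(a)^2]\le2\lambda^2\kappa$. Using \eqref{eq:calculus} and $\Et[y_t]=\kappa\mu_t$,
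\[
\Et\bigl[e^{-\xi_t(a)}\bigr]
\le1-\lambda\kappa\mu_t(a)+3\lambda^2\kappa
\le e^{-\lambda\kappa\mu_t(a)+3\lambda^2\kappa}.
\]
The history before round $t$ also determines $\mu_t$. Conditioning on one round at a time therefore shows that $\E[e^{f(a)}]\le1$, where
\[
f(a):=\sum_{t=1}^T\bigl(\lambda\kappa\mu_t(a)-3\lambda^2\kappa-\xi_t(a)\bigr).
\]
By Markov's inequality, $\piref^\top e^f\le K/\delta$ with probability at least $1-\delta/K$. On that event, Lemma~\ref{lem:entropy} gives $q^\top f\le\tau+\log(K/\delta)$ for all $q\in\B$. Lemma~\ref{lem:pathwise} gives $\sum_tq^\top\xi_t\le2\tau+3\Lambda_T$. Adding the two inequalities and using $\lambda^2\kappa T=H$,
\[
\lambda\kappa\sum_{t=1}^Tq^\top\mu_t
\le3H+3\tau+3\Lambda_T+\log\frac K\delta\le6H .
\]
Since $\piGLHF$ is the average of the $\pihat_t$, the left side equals $(H/\lambda)\,\Ek[q^\top M(X)\piGLHF(X)]$. Hence $\Expl_k(\piGLHF)\le6\lambda$.
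\end{proof}

\section{Beyond GLHF: a learner with one potential}
\label{sec:variant}

The proof of Theorem~\ref{thm:main} is complete. If we are free to choose the learner, Lemmas~\ref{lem:rates} and~\ref{lem:pathwise} can be dropped as well. Following the iProd scheme of \citet{koolen2015}, we run a grid of constant rates side by side.

Let $J:=\lceil\frac12\log_2T\rceil$, and let $\lambda$ range over $\{2^{-1},\ldots,2^{-J}\}$. Keep the protocols \eqref{eq:protocols} and the scores \eqref{eq:score}, and define
\[
S_{t,k,\lambda}:=\sum_{s<t}\log(1+\lambda y_{s,k})\in\R^m,
\qquad
\pihat_t(x)\propto\sum_{k,\lambda}\lambda\,G_k(x)\,e^{F(S_{t,k,\lambda})}\,P(S_{t,k,\lambda}).
\]
The output $\bar\pi:=\frac1T\sum_t\pihat_t$ is feasible and group-conditioned. The learner uses neither $\delta$ nor the masses, and it computes $J$ KL projections for each one that GLHF computes.

\begin{theorem}[Comparison guarantee without rate schedules]
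\label{thm:variant}
Under either protocol, with probability at least $1-\delta$, we have $\Expl_k(\bar\pi)\le5\sqrt{RH/(Tp_k)}$ for all $k$.
\end{theorem}

\begin{proof}
Let $f,u\in\R^m$, $p=P(f)$, and $q\in\B$. The middle inequality of Lemma~\ref{lem:entropy} and Jensen's inequality give
\[
q^\top(f+u)-\KL(q\|\piref)\le F(f)+q^\top u-\KL(q\|p)\le F(f)+\log(p^\top e^u).
\]
So $e^{F(f+u)}\le e^{F(f)}p^\top e^u$. Taking $e^u=1+\lambda y_{t,k}$ shows that round $t$ raises $\sum_{k,\lambda}e^{F(S_{t,k,\lambda})}$ by at most a multiple of $\pihat_t(X_t)^\top\ghat_t=0$. This sum starts at $KJ$, so Lemma~\ref{lem:entropy} yields
\begin{equation}
q^\top S_{T+1,k,\lambda}\le\tau+\log(KJ)\le\tau+\Lambda_T+\log2 .
\label{eq:variant}
\end{equation}

Fix $k$, define $\kappa$ and $\mu_t$ as before, and let $\varepsilon=\sqrt{H/(\kappa T)}\ge2^{-J}$. We may assume $\varepsilon\le1/5$, so the grid contains some $\lambda\in[\varepsilon/2,\varepsilon]$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, Lemma~\ref{lem:score} gives
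\[
\Et\bigl[(1+\lambda y_{t,k}(a))^{-1}\bigr]\le e^{-\lambda\kappa\mu_t(a)+2\lambda^2\kappa}.
\]
Thus $f(a):=\sum_t(\lambda\kappa\mu_t(a)-2\lambda^2\kappa)-S_{T+1,k,\lambda}(a)$ has $\E[e^{f(a)}]\le1$. By Markov's inequality and Lemma~\ref{lem:entropy}, with probability at least $1-\delta/K$ we have $q^\top f\le\tau+\log(K/\delta)$ for all $q\in\B$. Adding \eqref{eq:variant} gives $\lambda\kappa T\,\Expl_k(\bar\pi)\le2\lambda^2\kappa T+2H$. Hence $\Expl_k(\bar\pi)\le2\lambda+2\varepsilon^2/\lambda\le5\varepsilon$, and a union bound over $k$ finishes the proof.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Learning on overlapping groups.}
\citet{blum2020} and \citet{tosh2022} obtain groupwise guarantees from sleeping experts. GLHF follows the design of \citet{acharya2024}, which aggregates one learner per group. In supervised multigroup learning, \citet{sun2026} convert adaptive sleeping-expert regret into high-probability risk bounds. Like BTR, they use one tail bound for the sampling error and another for the random term in the regret bound. The penalized score does both jobs at once in the present setting.

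\paragraph{Second-order regret and changing rates.}
The logarithmic inequality in \eqref{eq:calculus} underlies the Prod algorithm of \citet{cesabianchi2007}. GLHF's weight update and the bound on its total weight come from Adapt-ML-Prod \citep{gaillard2014}. Its lottery update has the form of dual-stabilized mirror descent \citep{fang2020}. Up to sign, the two terms of $\Phi_t$ are the quantities that BTR track in their Appendix~E, and we claim no novelty for their telescoping. The square-root sum in Lemma~\ref{lem:rates} is a standard estimate of \citet{auer2002}. The learner in Section~\ref{sec:variant} adapts iProd to groups and to a KL ball; the Component iProd algorithm of \citet{koolen2015} already combines a grid of rates with entropic projections.

\paragraph{Exponential moments and change of measure.}
The middle inequality in Lemma~\ref{lem:entropy} is the Pythagorean inequality of \citet{csiszar1975}. The two ends of that chain give the change-of-measure inequality of \citet{donsker1975}, restricted to $\B$. \citet{seldin2012} use change of measure to control all mixtures of a family of martingales, and BTR apply their method to the KL ball. \citet{zhang2005} converts online guarantees to risk bounds directly through exponential moments, and \citet{beygelzimer2011} derive a Freedman-type inequality from a quadratic bound on $e^z$. The closest precedent for our probabilistic step is \citet{wintenberger2017}, who uses the same observed second-order term in the regret bound and in the conversion to risk. Our penalty is instead the second moment under the group's own lottery, which is the term that GLHF's updates produce.

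\end{document}
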